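# Reproducibility in Convex Optimization: Lower Bounds Against All Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

When gradients are computed inexactly, two runs of an optimization method on the same convex function can return different points. Ahn, Jain, Ji, Kale, Netrapalli and Shamir (NeurIPS 2022) determined the least possible deviation for methods that stay in the span of the observed gradients. They conjectured that their lower bounds hold for every algorithm. We prove this in all eight of their inexact-gradient settings.

The main case is that of Lipschitz functions. For any gradient error $\delta>0$, however small, two independent runs of any $\varepsilon$-accurate algorithm with $T\ge\varepsilon^{-2}$ queries can be forced to end at squared distance $\Omega(1/(T\varepsilon^2))$. Dimension $\mathrm{poly}(T)\log(2/\delta)$ suffices. The same bound holds when the runs share a random seed, but then the dimension must grow like $\delta^{-2}$, and we show that this exponent is optimal. The proofs build on the sample random walk that Diakonikolas, Gao, Kane, Liu and Ye introduced for replicable distribution testing.

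## 1 Introduction

Rerunning the same training code on the same data often produces a different model. One cause is that gradients are inexact, because of subsampling or nondeterministic floating-point arithmetic. Ahn et al. [AJJ+22] proposed a framework for measuring how much of this variation is unavoidable in convex optimization. We state it for functions on the unit ball $B\subset\mathbb R^d$. Each function comes with a fixed choice $\nabla f(x)$ of subgradient at each point.

**Definition 1.1 (Inexact Gradient Oracles [AJJ+22]).** On a query $x\in B$, an inexact oracle returns $\nabla f(x)+\xi$. It is *stochastic* if $\xi$ is drawn afresh for each query, with $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le\delta^2$. It is *non-stochastic* if $\xi$ is arbitrary subject to $\|\xi\|\le\delta$.

**Definition 1.2 (Accuracy and Deviation).** A $T$-query algorithm chooses queries $x_1,\dots,x_T\in B$ and an output $x=x_{T+1}\in B$. Each is a measurable function of a random seed and the previous answers. The algorithm is *$\varepsilon$-accurate* if $\mathbb Ef(x)-\min_Bf\le\varepsilon$ for every function in the given class and every oracle of the given type. Its *deviation* is the supremum, over functions and oracles, of $\mathbb E\|x-x'\|^2$, where $x,x'$ are the outputs of two runs on the same function. In the non-stochastic case the errors may be chosen separately for each run.

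Ahn et al. obtained the following rates. They are attained by gradient descent with a reduced step size, in the parameter ranges where that method is accurate.

| Function class | Stochastic oracle | Non-stochastic oracle |
|---|---|---|
| Smooth | $\delta^2/(T\varepsilon^2)$ | $\delta^2/\varepsilon^2$ |
| Smooth, strongly convex | $(\delta^2/T)\wedge\varepsilon$ | $\delta^2\wedge\varepsilon$ |
| Lipschitz | $1/(T\varepsilon^2)$ | $1/(T\varepsilon^2)+\delta^2/\varepsilon^2$ |
| Lipschitz, strongly convex | $(1/T)\wedge\varepsilon$ | $(1/T+\delta^2)\wedge\varepsilon$ |

The last two rows are the most surprising, because they do not vanish as $\delta\to0$.

However, the lower bounds in [AJJ+22] apply only to *first-order iterative* methods, whose iterates move in the span of the returned gradients. The one exception in the table is the top left entry when $\varepsilon\lesssim\delta^2$. The span restriction excludes the most natural defence against small errors, which is to round them away. The authors write: "We believe such information-theoretic lower bounds can be shown for all the settings in this paper." Later work of Zhang, Yang, Karbasi and He [ZYKH23] gave faster reproducible methods for smooth problems, and takes its reproducibility lower bounds from [AJJ+22]. To our knowledge, no lower bound that stays positive as $\delta\to0$ was known for general algorithms.

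A similar gap arose in the theory of replicability [ILPS22], where two runs share a seed but receive independent samples. Liu and Ye [LY24] proved a lower bound for replicable uniformity testing that applied only to symmetric testers. Diakonikolas et al. [DGK+25] removed the restriction by viewing the inputs of the two runs as the endpoints of one step of a Markov chain, the *sample random walk*. A stable algorithm changes little along a step. If the walk mixes well, the algorithm therefore cannot depend much on the hidden instance. We bring this idea to optimization.

### 1.1 Our Results

For $\mu\ge0$, let $\mathcal L_\mu$ be the class of $1$-Lipschitz, $\mu$-strongly convex functions on $B$. Let $\mathcal S_\mu$ be the class of $\mu$-strongly convex functions on $B$ with $1$-Lipschitz gradient. Throughout, $c$ and $C$ denote positive absolute constants, and
$$\alpha:=\varepsilon+\mu\le10^{-6},\qquad 0<\delta\le1 .$$
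Our main result concerns two runs with independent seeds. This includes all deterministic algorithms.

**Theorem 1.3 (Lipschitz Functions, Independent Seeds).** Let $T\ge\alpha^{-2}$ and $d\ge CT^{10}\log(T/\delta)$. Consider any $T$-query algorithm that is $\varepsilon$-accurate on $\mathcal L_\mu$ for one of the two oracle types. There are a continuously differentiable $f\in\mathcal L_\mu$ and an oracle belonging to both types such that two runs with independent seeds satisfy
$$\Pr\Big[\|x-x'\|^2\ge\frac{c}{T\alpha^2}\Big]\ge\frac34. \tag{1}$$

An algorithm with fewer than $\alpha^{-2}$ queries can be padded, so in high dimension its deviation is $\Omega(1)$.

One might hope to escape (1) by fixing the seed across runs. In high enough dimension this does not help.

**Theorem 1.4 (Lipschitz Functions, Shared Seed).** Let $T\ge\alpha^{-2}$ and $d\ge CT^4\delta^{-2}\log(T/\delta)$. For any algorithm as in Theorem 1.3, there are $f\in\mathcal L_\mu$ and an oracle belonging to both types such that (1) holds for two runs with a common seed.

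The factor $\delta^{-2}$ in the dimension is necessary.

**Proposition 1.5 (Shared-Seed Algorithm).** Let $\delta\le\varepsilon/4$. There is an algorithm with $O(\varepsilon^{-2})$ queries that is $\varepsilon$-accurate on $\mathcal L_0$ for both oracle types. Two runs of it with a common seed return the same point except with probability $O(\delta\sqrt d/\varepsilon^2)$.

Thus, for fixed $T$ and $\varepsilon$ and for $\delta\to0$, a shared seed makes the deviation vanish whenever $d=o(\delta^{-2})$. Without a shared seed, the deviation is already bounded away from zero when $d$ is of order $\log(1/\delta)$.

The remaining terms in the table are much easier, and hold in every dimension.

**Theorem 1.6 (Smooth Functions).** The following hold for any $T$-query algorithm, with shared or independent seeds.

1. If it is $\varepsilon$-accurate on $\mathcal S_\mu$ for stochastic oracles, its deviation is $\Omega(\delta^2/(T\alpha^2))$.
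2. If it is $\varepsilon$-accurate on $\mathcal S_\mu\cap\mathcal L_\mu$ for non-stochastic oracles, its deviation is $\Omega(\min\{1,\delta^2/\alpha^2\})$.

Taking $\mu=0$, or $\mu$ a small constant, Theorems 1.3 and 1.6 give all eight lower bounds in the table for arbitrary algorithms. As in [AJJ+22], "strongly convex" refers to an unspecified constant $\mu$, and the terms $\delta^2/\varepsilon^2$ are meant for $\delta\lesssim\varepsilon$. Their finite-sum lower bound extends as well, by taking identical components.

Ahn et al. also consider exact gradients with an inexact *initial point*. Those bounds do not extend to algorithms that know the domain. Such an algorithm can discard the initial point and run a deterministic method from the origin, with deviation zero. We do not treat the variant in which the initial point is the only information about where a minimizer lies. We also leave open whether the dimension in Theorem 1.3 can be made entirely independent of $\delta$.

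### 1.2 Technical Overview

**The sample random walk.** Draw a Gaussian vector $\theta$ of norm about $1$. Give each run $T$ independent observations $\gamma\theta+v_i$, where the $v_i$ are Gaussian noise vectors of norm about $1$. The resulting sample random walk has spectral gap $1/(1+T\gamma^2)$. Consequently, an output that correlates with $\theta$ moves by squared distance about $1/(T\gamma^2)$ in one step. Accuracy forces such a correlation when $\gamma\approx\alpha$. This is the desired bound, but it needs noise of size $1$, and the oracle may only add noise of size $\delta$.

**Storing the noise in the function.** We let the function supply the large noise, by using
$$H(x)=\max_{i\le K}\ \langle\gamma\theta+v_i,x\rangle,\qquad K\gg T.$$
Maxima of linear functions are the classical hard instances of nonsmooth optimization [NY83]. They have also been used to show that gradient methods are unstable [BFGT20, AJJ+22]. A query to $H$ exposes one observation $\gamma\theta+v_i$. If the two runs expose disjoint sets of indices, their views behave like one step of the walk.

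The algorithm could defeat this by making the same queries in both runs. We therefore hide $H$ behind a *gate*. This is a steep affine function that dominates $H$ unless the query correlates with a second hidden vector $u$. The algorithm must learn $u$ through the inexact oracle. The two main theorems differ in how they use this to make the exposed sets disjoint.

**Shared seed.** We draw $u$ at random and apply the random walk argument a second time, now to $u$. It shows that a query that passes the gate makes an angle $\Omega(\delta/\sqrt T)$ with every query of the other run. When $K$ is exponentially large, two such queries almost never select the same index. This last computation is familiar from spherical locality-sensitive hashing [AINR14].

**Independent seeds.** In lower dimension, Proposition 1.5 shows that the hard function must depend on the algorithm. We add offsets to the linear pieces and tune them so that no piece is likely to be exposed, much as one balances the cells of a power diagram [AHA98]. Offsets cannot split an atom of the query distribution. So we also tune $u$, to ensure that no heavy atom passes the gate.

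The query distribution itself depends on $u$ and on the offsets. We solve for all of them at once with Brouwer's theorem. Topological arguments were used earlier to rule out replicability without a shared seed [CMY23, DPVV23].

## 2 Preliminaries

### 2.1 Notation and Gaussian Facts

We write $N_d=N(0,I_d/d)$ and $\hat x=x/\|x\|$, with $\hat0=0$. Let $y\sim N_d$, $x\in B$ and $h\in(0,1]$. We use the standard bounds
$$\Pr[|\langle x,y\rangle|>h]\le2e^{-dh^2/2},\qquad \Pr[|\|y\|^2-1|>h]\le2e^{-dh^2/8},\qquad \Pr[\|y\|>2]\le e^{-d/2}.$$
If $P_E$ is the projection onto a subspace of dimension $D$, then $\Pr[\|P_Ey\|>\sqrt{D/d}+h]\le e^{-dh^2/2}$.

**Fact 2.1.** Suppose an algorithm receives $m_t(x_t)+\xi_t$ at step $t\le T$, where the $\xi_t\sim N(0,\sigma^2I)$ are independent. Let $P_m$ be the joint law of its seed and answers. If $\|m_t(x)-m'_t(x)\|\le\Delta$ for all $t$ and $x$, then for every event $\mathcal E$,
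$$|P_m(\mathcal E)-P_{m'}(\mathcal E)|\le\frac{\Delta\sqrt T}{2\sigma},\qquad P_m(\mathcal E)\le e^{T\Delta^2/(2\sigma^2)}\sqrt{P_{m'}(\mathcal E)}.$$

*Proof.* Given the past, each step has relative entropy at most $\Delta^2/(2\sigma^2)$. Its likelihood ratio has second moment at most $e^{\Delta^2/\sigma^2}$. The first bound follows from the chain rule and Pinsker's inequality, and the second from Cauchy–Schwarz. ∎

### 2.2 Smoothed Maxima

For $\tau>0$ and independent $U_i$ uniform on $[-\frac12,\frac12]$, define
$$\operatorname{smax}_\tau(a_1,\dots,a_k)=\mathbb E\max_i\,(a_i+\tau U_i).$$
This function is convex, nondecreasing and continuously differentiable. Its $i$-th partial derivative is the probability that $i$ attains the maximum. We call this the *weight* of $i$. The following properties are immediate.

- $\max_ia_i\le\operatorname{smax}_\tau(a)\le\max_ia_i+\tau/2$.
- If $i$ has positive weight, then $a_i>a_j-\tau$ for all $j$.
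- If $i$ has weight $1$, then $\operatorname{smax}_\tau(a)=a_i$.
- For $k=2$, the weights are $(1/\tau)$-Lipschitz functions of $a_1-a_2$.

We let $\operatorname{smax}_0$ be the ordinary maximum, with weight $1$ on the first maximal index. This also fixes the choice of subgradient.

### 2.3 The Gaussian Sample Random Walk

The next definition is the construction of [DGK+25] for a Gaussian prior and Gaussian observations.

**Definition 2.2 (Sample Random Walk).** Let $\theta,v_1,\dots,v_k,v_1',\dots,v_k'$ be independent with law $N_d$. Put $S=(\gamma\theta+v_i)_{i\le k}$ and $S'=(\gamma\theta+v_i')_{i\le k}$. The sample random walk is the Markov chain whose transition kernel is the law of $S'$ given $S$.

The sum of the observations is an eigenfunction of this chain, with eigenvalue $k\gamma^2/(1+k\gamma^2)$. Pairing this eigenfunction with the algorithm's output gives the Poincaré-type inequality in part 1 below. Part 2 shows that in high dimension the inequality holds for almost every individual step. This will let us handle adaptive queries by a union bound. The underlying identity is the Gaussian form of the fingerprinting lemma from differential privacy [BUV14, DSS+15].

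**Lemma 2.3 (One Step of the Walk).** Let $x\in B$ be a function of $S$ and of a random variable independent of $(\theta,v_1,\dots,v_k)$. Let $x'\in B$ be independent of $(v_1,\dots,v_k)$. Put $V=\sum_{i\le k}v_i$, and let $h\in(0,1]$. Then
$$\Pr\Big[|\langle x,\theta-\gamma V\rangle|>h\sqrt{1+k\gamma^2}\Big]\le2e^{-dh^2/2}. \tag{2}$$
Moreover:

1. $|\mathbb E\langle x,\theta\rangle|\le\gamma\sqrt k\,(\mathbb E\|x-x'\|^2)^{1/2}$.
2. With probability at least $1-5e^{-dh^2/2}$, we have $|\langle x,\theta\rangle|\le h+2\gamma\sqrt k\,(\|x-x'\|+h)$.

*Proof.* The Gaussian vector $\theta-\gamma V$ is uncorrelated with every $\gamma\theta+v_i$, so it is independent of $x$. Its covariance is $(1+k\gamma^2)I/d$, which gives (2). Now write
$$\langle x,\theta\rangle=\langle x,\theta-\gamma V\rangle+\gamma\langle x-x',V\rangle+\gamma\langle x',V\rangle .$$
The first and third terms have mean zero, and $\mathbb E\|V\|^2=k$. Part 1 follows by Cauchy–Schwarz.

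For part 2, combine (2) with the bounds $\|V\|\le2\sqrt k$ and $|\langle x',V\rangle|\le h\sqrt k$. These fail with probability at most $e^{-d/2}$ and $2e^{-dh^2/2}$ respectively. ∎

## 3 A Reproducible Algorithm with a Shared Seed

We use correlated sampling [Hol09, AS19]. From a single seed, one can define a sample $X_P\sim P$ for every probability density $P$ on $\mathbb R^d$, so that $\Pr[X_P\ne X_Q]\le2d_{\mathrm{TV}}(P,Q)$ for all $P,Q$. Adding Gaussian noise and then applying correlated sampling is a standard route to replicability [BGH+23].

*Proof of Proposition 1.5.* Let $n=\lceil36/\varepsilon^2\rceil$ and $x_1=0$. At step $t$, query $x_t$ and receive $g_t$. Use a fresh part of the seed to draw $\tilde g_t\sim N(g_t,I/d)$ by correlated sampling. Move to the projection of $x_t-\tilde g_t/\sqrt n$ onto $B$. After $n$ steps, output the average of the queries.

We have $\mathbb E\|\tilde g_t\|^2\le5$, and the conditional mean of $\tilde g_t$ is within $\delta$ of $\nabla f(x_t)$. The usual analysis of projected subgradient descent bounds the expected error by $3/\sqrt n+2\delta\le\varepsilon$.

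Suppose that two runs agree up to the query $x_t$. Then $\mathbb E\|g_t-g'_t\|\le2\delta$, and the two Gaussians are at total variation distance at most $\sqrt d\,\|g_t-g_t'\|/2$. So the runs separate at this step with probability at most $2\delta\sqrt d$. A union bound over the $n$ steps finishes the proof. ∎

## 4 Lower Bounds for Reproducible Optimization

### 4.1 Lower Bounds for Smooth Functions

*Proof of Theorem 1.6.* Let $\varphi_a(x)=a\langle e_1,x\rangle+\frac\mu2\|x\|^2$, and let $z$ denote the first coordinate of the output. Since $\min_B\varphi_a\le-|a|+\mu/2$, accuracy on $\varphi_a$ implies
$$a\,\mathbb Ez\le-|a|+\alpha. \tag{3}$$

For part 1, take $a=4\alpha\theta$ with $\theta\sim N(0,1)$. Let the noise at step $t$ be $\delta v_te_1$ with $v_t\sim N(0,1)$. By (3),
$$\mathbb E[\theta z]\le-\mathbb E|\theta|+\tfrac14\le-\tfrac12.$$
The output is a function of the seed and of the $T$ numbers $(4\alpha/\delta)\theta+v_t$. Lemma 2.3(1) in dimension one gives $\mathbb E(z-z')^2\ge\delta^2/(64T\alpha^2)$. Hence this bound holds for some fixed $\theta$.

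For part 2, let $m(a)$ be the mean of $z$ when the algorithm receives the exact gradients of $\varphi_a$. By (3), $m(-4\alpha)-m(4\alpha)\ge3/2$. Cut $[-4\alpha,4\alpha]$ into $n=\lceil4\alpha/\delta\rceil$ equal intervals. For one of them, say $[a,a']$, we have $|m(a)-m(a')|\ge3/(2n)$.

The exact gradients of $\varphi_a$ and of $\varphi_{a'}$ are both legal answers for $\varphi_{(a+a')/2}$. So the deviation is at least $9/(4n^2)$. ∎

### 4.2 The Hard Instance and a Reduction to Disjoint Runs

This subsection contains the part of the argument that is common to Theorems 1.3 and 1.4.

We multiply the functions, $\varepsilon$ and $\mu$ by $20$. It then suffices to construct a $20$-Lipschitz function, assuming $\alpha\le10^{-4}$ and $T\ge\alpha^{-2}$. Errors of size at most the original $\delta$ remain legal. Set
$$\gamma=100\alpha,\qquad\kappa=\frac1{1000T}.$$
Then $\gamma\le1/100$ and $\kappa\le10^{-5}\gamma$.

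**The oracle.** We analyze the oracle that adds independent noise $\xi_t=\frac\delta2Z_t$, with $Z_t\sim N_d$. The oracle in the theorems is the truncated one, which replaces $\xi_t$ by $0$ when $\|\xi_t\|>\delta$. Its noise is symmetric and bounded by $\delta$, so it belongs to both types.

Over two runs, the two oracles differ with probability at most $2Te^{-d/2}\le0.01$. If necessary, we extend the algorithm measurably so that it is defined on all sequences of answers.

**Definition 4.1 (Hard Instance).** Let $K>T$. The parameters are vectors $\theta,v_1,\dots,v_K,u\in\mathbb R^d$, offsets $b\in[0,4\kappa]^K$, and widths $\tau,\rho\in[0,\kappa]$. Define
$$\ell_i(x)=\langle\gamma\theta+v_i,x\rangle-b_i,\qquad H(x)=\operatorname{smax}_\tau\big(\ell_1(x),\dots,\ell_K(x)\big),$$
$$\Gamma_u(x)=16\|u\|^2-32\langle u,x\rangle-1,\qquad f(x)=\operatorname{smax}_\rho\big(\Gamma_u(x),H(x)\big)+\tfrac\mu2\|x\|^2 .$$
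We call $\Gamma_u$ the *gate*. The instance is *regular* if:

- $\|u\|\le0.6$;
- $\theta,v_1,\dots,v_K$ have squared norms within $\kappa$ of $1$; and
- any two of $u,\theta,v_1,\dots,v_K$ have inner product at most $\kappa$ in absolute value.

A regular instance is $20$-Lipschitz and $\mu$-strongly convex on $B$.

Call a point $x\in B$ *open* if $H(x)$ has positive weight in the outer maximum, and *closed* otherwise. On a regular instance $H\le1.1$, so
$$x\text{ is open}\ \Longrightarrow\ \Gamma_u(x)<2. \tag{4}$$
Let $\omega_i(x)$ be the weight of $i$ in $H(x)$. A query $x$ *exposes* $i$ if it is open and $\omega_i(x)>0$. It is *tied* if it exposes more than one index.

To deal with adaptivity, we compare the real run with runs in which the exposed indices are prescribed in advance. Put
$$f_0=\Gamma_u+\tfrac\mu2\|\cdot\|^2,\qquad f_i=\operatorname{smax}_\rho(\Gamma_u,\ell_i)+\tfrac\mu2\|\cdot\|^2\quad(1\le i\le K).$$

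**Definition 4.2 (Scripted and Good Runs).** For $\pi\in\{0,\dots,K\}^T$, the *$\pi$-run* is the run in which the $t$-th query is answered by $\nabla f_{\pi_t}(x_t)+\xi_t$. Let $A_t=\{\pi_1,\dots,\pi_{t-1}\}\setminus\{0\}$. The $\pi$-run is *typical* if

(a) $|\langle x_t,v_i\rangle|\le\kappa$ for all $t\le T+1$ and all $i\notin A_t$; and

(b) $\big|\big\langle x_{T+1},\,\theta-\gamma\sum_{i\in A_{T+1}}v_i\big\rangle\big|\le\kappa\sqrt{1+T\gamma^2}$.

A real run on $f$ with no tied query coincides with a $\pi$-run that has the same seed and noise. Here $\pi_t$ is the index exposed at step $t$, or $0$ if $x_t$ is closed. We call the real run *good* if it has no tied query and this $\pi$-run is typical.

Scripted runs do not depend on the inner width $\tau$.

**Lemma 4.3 (Scripted Runs Are Typical).** Fix $u,b,\rho$ and $\pi$, and let $\theta,v_1,\dots,v_K$ be independent with law $N_d$. The $\pi$-run is atypical with probability at most $6TKe^{-d\kappa^2/2}$.

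*Proof.* Fix the seed and the noise. Then $x_t$ is a function of the vectors $\gamma\theta+v_j$ with $j\in A_t$, so it is independent of $v_i$ for $i\notin A_t$. Each of the at most $(T+1)K$ inequalities in (a) therefore fails with probability at most $2e^{-d\kappa^2/2}$. By (2), the same holds for (b). ∎

The next lemma reduces both theorems to showing that the two runs expose different indices.

**Lemma 4.4 (Disjoint Runs End Far Apart).** Consider two good runs on a regular instance, with outputs $x,x'$. Suppose that they expose disjoint sets of indices and that $f(x)\le\min_Bf+10\varepsilon$. Then
$$\|x-x'\|^2\ge\frac1{50T\gamma^2}.$$

*Proof.* We first show that $x$ correlates with $\theta$. The point $x^\circ=u-\theta/3$ lies in $B$. By regularity, $\Gamma_u(x^\circ)\le-1/2$ and $\ell_i(x^\circ)\le-\gamma/3+2\kappa$ for all $i$. Hence
$$\min_Bf\le-\gamma/3+3\kappa+\mu/2.$$
Let $A$ be the set exposed by the first run. Since $K>T$, there is an index $i\notin A$. By (a),
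$$f(x)\ge\ell_i(x)\ge\gamma\langle\theta,x\rangle-5\kappa.$$
Using $10\varepsilon+\mu/2\le\gamma/10$, we obtain
$$\langle\theta,x\rangle\le-\tfrac13+\tfrac1{10}+\tfrac{8\kappa}\gamma\le-0.23.$$

Now let $V=\sum_{i\in A}v_i$. Property (b) for the first run gives $\gamma\langle x,V\rangle\le-0.22$. The second run exposes no index of $A$, so property (a) for that run gives $\gamma|\langle x',V\rangle|\le\gamma T\kappa\le0.01$. By regularity, $\|V\|^2\le T+T^2\kappa\le2T$. Therefore
$$0.2\le\gamma|\langle x-x',V\rangle|\le\gamma\sqrt{2T}\,\|x-x'\|. \qquad ∎$$

**Corollary 4.5.** Suppose that on some regular instance, with probability at least $0.9$, both runs are good and expose disjoint sets. Then (1) holds for this instance with the truncated oracle.

*Proof.* With the truncated oracle, Markov's inequality gives $f(x)\le\min_Bf+10\varepsilon$ with probability at least $0.9$. So Lemma 4.4 applies with probability at least $1-0.1-0.1-0.01>3/4$. ∎

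### 4.3 Lower Bound with a Shared Seed

In this subsection, $d\ge CT^4\delta^{-2}\log(T/\delta)$. Set
$$\phi=\frac{\delta}{3000\sqrt T},\qquad s=\frac{\sqrt{48\log d}}\phi,\qquad K=\big\lceil d^4e^{s^2/2}\big\rceil .$$
Take $b=0$ and $\tau=\rho=0$, so that no query is tied. Draw $2u,\theta,v_1,\dots,v_K$ independently from $N_d$. All probabilities below are over the instance, the common seed, and the independent noise of the two runs.

We have $\log K=O(T\delta^{-2}\log d)$. By taking $C$ large, we can therefore make the ratios
$$\frac{d\kappa^2}{T\log K},\qquad\frac{d\phi^2}{T},\qquad\frac d{s^2}$$
exceed any given constant. In particular, with probability at least $0.99$ the instance is regular and $\|u\|^2\ge0.24$. Call this event $\mathcal R$.

We first apply the sample random walk to the gate.

**Lemma 4.6 (Open Queries Cannot Be Reproduced).** With probability at least $0.98$, the event $\mathcal R$ holds, and $\|\hat x_t-\hat x'_{t'}\|>\phi$ for every open query $x_t$ of the first run and every query $x'_{t'}$ of the second.

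*Proof.* Fix sets $J,J'\subseteq\{1,\dots,T\}$. Modify the first run as follows. At steps $j\in J$ it receives $\nabla\Gamma_u+\mu x_j+\xi_j$. At all other steps it receives $\nabla H(x_j)+\mu x_j+\xi_j$. Modify the second run in the same way, using $J'$.

The first modified run depends on $u$ and $(Z_j)_{j\in J}$ only through the vectors
$$\nabla\Gamma_u+\xi_j=\frac\delta2\Big(\frac{32}\delta\,(-2u)+Z_j\Big),\qquad j\in J.$$
The second modified run is independent of $(Z_j)_{j\in J}$. We may therefore apply Lemma 2.3(2) to $\hat x_t$ and $\hat x'_{t'}$, with hidden vector $-2u$, signal strength $32/\delta$, $k=|J|\le T$ and $h=\phi$. It gives
$$|\langle\hat x_t,2u\rangle|\le\phi+\frac{64\sqrt T}\delta\big(\|\hat x_t-\hat x'_{t'}\|+\phi\big). \tag{5}$$
By a union bound, (5) holds for all $J,J',t,t'$ except with probability $5\cdot4^TT^2e^{-d\phi^2/2}\le0.01$. The real runs coincide with the modified runs when $J$ and $J'$ are their sets of closed steps.

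Suppose that $\mathcal R$ holds and $x_t$ is open. By (4), $\langle u,x_t\rangle\ge1/40$, so the left side of (5) is at least $0.05$. If $\|\hat x_t-\hat x'_{t'}\|\le\phi$, the right side is at most $129/3000<0.05$. This is a contradiction. ∎

Next we show that queries separated by $\phi$ expose different indices.

**Lemma 4.7 (Disjointness).** With probability at least $0.96$, the event $\mathcal R$ holds and the two runs expose disjoint sets.

*Proof.* We first bound the winning inner product from below, uniformly over directions. Fix a $1/(2d)$-net of the unit sphere with at most $(5d)^d$ points. Since $1\le s\le\sqrt d$, each net point $y$ satisfies
$$\Pr\Big[\langle v_i,y\rangle\ge\frac s{\sqrt d}+\frac1d\Big]\ge\frac{c\,e^{-s^2/2}}{\sqrt d}\ge\frac{d^3}K.$$
So, except with probability $(5d)^de^{-d^3}\le0.01$, every net point has such an index $i$. On $\mathcal R$ we have $\|v_i\|\le2$, and it follows that
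$$\max_i\,\langle v_i,y\rangle\ge s/\sqrt d\qquad\text{for every unit vector }y. \tag{6}$$

Assume (6) and the conclusion of Lemma 4.6. Suppose that both runs expose $i$, for the first time at steps $t$ and $t'$ respectively. Since $b=0$, an index exposed at a point $x$ maximizes $\langle v_j,x\rangle$ over $j$. Open points are nonzero on $\mathcal R$. Therefore
$$\|\hat x_t+\hat x'_{t'}\|^2\le4-\phi^2\qquad\text{and}\qquad\langle v_i,\hat x_t+\hat x'_{t'}\rangle\ge2s/\sqrt d. \tag{7}$$

Now delete the piece $\ell_i$ from $f$, and repeat both runs with the same seed and noise. Each makes the same queries as before, up to and including the first query that exposed $i$. So (7) also holds for the queries of the new runs.

The new runs are independent of $v_i$. For fixed $i,t,t'$, their queries therefore satisfy (7) with probability at most
$$\exp\Big(-\frac{2s^2}{4-\phi^2}\Big)\le e^{-s^2/2}\,e^{-s^2\phi^2/8}=e^{-s^2/2}\,d^{-6}.$$
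The sum over $i,t,t'$ is at most $2T^2d^{-2}\le0.01$. ∎

*Proof of Theorem 1.4.* Apply Lemma 4.3 conditionally on $u$, and take a union bound over the two runs and the $(K+1)^T$ scripts. Both runs are good except with probability
$$12TK(K+1)^Te^{-d\kappa^2/2}\le0.01.$$
Together with Lemma 4.7, this shows that with probability at least $0.95$ the instance is regular, both runs are good, and their exposed sets are disjoint. By averaging, some regular instance satisfies the hypothesis of Corollary 4.5. ∎

### 4.4 Lower Bound with Independent Seeds

In this subsection, $d\ge CT^{10}\log(T/\delta)$. Set
$$K=200T^2,\qquad D=K^3T,\qquad\rho=\kappa.$$
Fix a subspace $E$ of dimension $D$, and let $\mathcal U=\{u\in E:\|u\|\le1/2\}$. The parameters to be tuned range over the compact convex set
$$\Omega=\mathcal U\times[0,4\kappa]^K.$$
We will choose $\theta$ and the $v_i$ first, then $\tau$, and finally $(u,b)\in\Omega$.

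The *query measure* of a run assigns to each Borel set the expected number of the $T$ queries that fall in it. Let $\nu^*$ be the query measure when the algorithm receives only the noise $\xi_t$ as its answers. By Fact 2.1, there is a finite $\Lambda=\Lambda(T,d,\delta)$ such that the query measure $\nu$ on any $20$-Lipschitz instance satisfies
$$\nu(X)\le\Lambda\sqrt{\nu^*(X)}\qquad\text{for all Borel sets }X. \tag{8}$$
Let $\mathcal A$ be the countable set of atoms of $\nu^*$.

To control ties we need the following lemma, which is proved in Appendix A.

**Lemma 4.8 (Thin Slabs).** For almost every $y\in\mathbb R^d$ the following holds. For every $\zeta>0$ there is $\tau>0$ such that each slab $\{x\in B:|\langle y,x\rangle-r|<\tau\}$, $r\in\mathbb R$, has $\nu^*$-measure at most $\zeta$ after at most one atom is removed.

The parameters $(u,b)$ will depend on $\theta$, and so could reveal it to the algorithm. The next lemma rules this out by making typicality uniform over $\Omega$.

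**Lemma 4.9 (Choice of the Linear Pieces).** There are $\theta,v_1,\dots,v_K$ such that:

1. the instance is regular for every $(u,b)\in\Omega$;
2. every difference $v_i-v_j$ with $i\ne j$ satisfies the conclusion of Lemma 4.8; and
3. for every $(u,b)\in\Omega$, the probability over the seed and noise that some $\pi$-run is atypical is at most $1/K$.

*Proof.* Draw the vectors independently from $N_d$. Property 2 holds almost surely. Since $d\kappa^2$ is much larger than $D$, with probability at least $0.9$ the vectors are nearly orthonormal as required and their projections onto $E$ have norm at most $\kappa$. This gives property 1.

For property 3, let $q_\pi(u,b)$ be the probability over the seed and noise that the $\pi$-run is atypical. For given $\theta$, $v_i$ and $\pi$, this event is determined by the seed and the answers.

Under property 1, each $\nabla f_i(x)$ is $O(1/\rho)=O(T)$-Lipschitz in $(u,b)$, uniformly over $x\in B$. By Fact 2.1, $q_\pi$ is then $O(T^{3/2}\sqrt d/\delta)$-Lipschitz on $\Omega$.

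Let $M=(K+1)^T$ be the number of scripts. Fix a net $\mathcal N\subset\Omega$ of mesh $c\delta/(KMT^{3/2}\sqrt d)$. Under property 1, moving to the nearest net point changes $\sum_\pi q_\pi$ by at most $1/(2K)$. Since $\Omega$ has dimension $D+K=O(T^7)$, we may take
$$\log|\mathcal N|=O\big(T^7(T\log T+\log(d/\delta))\big).$$
By Lemma 4.3 and the assumption on $d$,
$$\mathbb E\sum_{(u,b)\in\mathcal N}\sum_\pi q_\pi(u,b)\le6TKM|\mathcal N|\,e^{-d\kappa^2/2}\le\frac1{20K}.$$
By Markov's inequality, the double sum is at most $1/(2K)$ with probability at least $0.9$. Together with property 1, this implies property 3. ∎

Fix such vectors. Choose $\tau\in(0,\kappa]$ so small that the conclusion of Lemma 4.8 holds for all the differences $v_i-v_j$, with $\zeta=(T/(\Lambda D))^2$.

For each $(u,b)\in\Omega$ we now have a continuously differentiable instance. Let $\nu_{u,b}$ be its query measure. The gradient of the instance is jointly continuous in $(u,b,x)$ on the compact set $\Omega\times B$. By Fact 2.1, the map $(u,b)\mapsto\nu_{u,b}$ is therefore continuous in total variation.

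Define the *load* of piece $i$ by
$$p_i(u,b)=\int\omega_i\,d\nu_{u,b}.$$
The loads are continuous on $\Omega$ and sum to $T$. Put $\eta=2T/K=1/(100T)$.

**Lemma 4.10 (Tuning the Gate and the Offsets).** There is $(u,b)\in\Omega$ such that:

1. every open point $a\in\mathcal A$ has $\nu_{u,b}(\{a\})\le T/D$; and
2. $p_i\ge\eta$ whenever $b_i>0$, and $p_i\le\eta$ whenever $b_i<4\kappa$.

*Proof.* For each $a\in\mathcal A$, choose $y(a)\in E$ with $\|y(a)-P_Ea\|\le1/32$, in such a way that any $D$ or fewer of these vectors are linearly independent. This can be done one atom at a time, since each choice only has to avoid finitely many proper subspaces of $E$. Define
$$F(u,b)=\sum_{a\in\mathcal A}\Big(\nu_{u,b}(\{a\})-\frac TD\Big)_+\big(2-\Gamma_u(a)\big)_+\;y(a).$$
Since $\nu_{u,b}$ has total mass $T$, fewer than $D$ terms are nonzero. The map $F$ is continuous, because $\nu_{u,b}$ is continuous in total variation and the other factors are uniformly bounded and uniformly Lipschitz in $u$.

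If $\|u\|=1/2$ and $\Gamma_u(a)<2$, then $\langle u,a\rangle>1/32$, and so $\langle u,y(a)\rangle>0$. Hence
$$\langle F(u,b),u\rangle\ge0\qquad\text{whenever }\|u\|=1/2. \tag{9}$$

Consider the continuous map from $\Omega$ to itself given by
$$u\mapsto\operatorname{Proj}_{\mathcal U}\big(u-F(u,b)\big),\qquad b_i\mapsto\operatorname{Proj}_{[0,4\kappa]}\big(b_i+p_i(u,b)-\eta\big).$$
By Brouwer's theorem it has a fixed point $(u,b)$. The equations for $b$ give property 2.

The equation for $u$ says that either $F(u,b)=0$, or $\|u\|=1/2$ and $F(u,b)$ is a negative multiple of $u$. The second case contradicts (9), so $F(u,b)=0$. By linear independence, every coefficient in the sum defining $F$ vanishes. By (4), the factor $(2-\Gamma_u(a))_+$ is positive when $a$ is open. This gives property 1. ∎

*Proof of Theorem 1.3.* Take the instance given by Lemma 4.10.

*Each run is good with probability at least $1-2/K$.* A tied query is open, and for some $i\neq j$ it lies in the slab
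$$\{x\in B:\ |\langle v_i-v_j,x\rangle-(b_i-b_j)|<\tau\}.$$
By (8) and the choice of $\tau$, this slab has $\nu_{u,b}$-measure at most $T/D$ after at most one atom is removed. If that atom is open, it also has measure at most $T/D$. So a run makes a tied query with probability at most $\binom K2\cdot2T/D\le1/K$. Lemma 4.9(3) accounts for the remaining $1/K$.

*Every load is at most $\eta$.* By Lemma 4.10, we only need to consider an index $i$ with $b_i=4\kappa$. At most $T/\eta=K/2$ indices have load at least $\eta$. Hence at least $K/2>T$ indices $j$ have $b_j=0$.

We claim that a good run has $\omega_i(x_t)=0$ for all $t\le T$. Otherwise, let $t$ be the first step with $\omega_i(x_t)>0$. Then $i\notin A_t$, and there is also some $j\notin A_t$ with $b_j=0$. By (a),
$$\ell_j(x_t)-\ell_i(x_t)\ge4\kappa-2\kappa\ge\tau.$$
This contradicts $\omega_i(x_t)>0$. So only runs that are not good contribute to $p_i$, and $p_i\le T\cdot2/K=\eta$.

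*The runs are disjoint.* A good run that exposes $i$ makes a query with $\omega_i=1$. The probability that a run is good and exposes $i$ is therefore at most $p_i$. The instance is fixed and the seeds are independent, so the two runs are independent. Hence the probability that both are good and expose a common index is at most
$$\sum_ip_i^2\le\eta T=0.01.$$

Thus both runs are good and expose disjoint sets with probability at least $0.99-4/K\ge0.9$. Corollary 4.5 completes the proof. ∎

## Appendix

## A Proof of Lemma 4.8

For fixed $x\ne x'$, the set of $y$ with $\langle y,x-x'\rangle=0$ is Lebesgue null. By Fubini's theorem, almost every $y$ satisfies
$$(\nu^*\otimes\nu^*)\big\{(x,x'):\ x\ne x',\ \langle y,x\rangle=\langle y,x'\rangle\big\}=0.$$
Fix such a $y$. The restriction of $\nu^*$ to any hyperplane $\{\langle y,x\rangle=r\}$ has its product measure concentrated on the diagonal. So this restriction is either zero or a single point mass.

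Since $\nu^*$ is finite, continuity from above shows that every $r\in\mathbb R$ lies in an open interval $I_r$ with
$$\nu^*\big\{x:\ \langle y,x\rangle\in I_r\setminus\{r\}\big\}\le\zeta.$$
Thus $\{x:\langle y,x\rangle\in I_r\}$ has measure at most $\zeta$ after at most one atom is removed.

The intervals $I_r$ cover the compact interval $[-\|y\|,\|y\|]$, which is the range of $\langle y,\cdot\rangle$ on $B$. Choose $2\tau$ smaller than a Lebesgue number of this cover. Then every slab in the statement is contained in one of the sets $\{x:\langle y,x\rangle\in I_r\}$. ∎
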